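\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumerate,url}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Bm}{\mathrm B}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\pr}{pr}

\title[Weak transport risk measures: an elementary proof]{An elementary proof of the
representation of weak transport risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note, we give a short and self-contained proof of the theorem of Kupper, Nendel,
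and Sgarabottolo that a risk measure with a weak optimal transport penalty is the integral
of the $C$-transform of the loss. We first construct Borel sections directly from measurable
hulls. We then obtain the measurability of the $C$-transform and the representation from one
monotone approximation, without the theory of analytic sets, capacities, or compactness.
Finally, we show that the convexity assertion in the original theorem is false as stated,
because of integrals of the form $\infty-\infty$, and we prove it whenever one of the two
losses is free of such integrals.
\end{abstract}

\maketitle

\section{Introduction}

A common way to account for model uncertainty is to evaluate a loss under all conceivable
models, and to charge each model for its deviation from a reference measure $\mu$, cf.\
\cite[Chapter 4]{FS}. If the charge is an optimal transport cost, this optimization over
measures reduces to a pointwise optimization followed by one integration, see \cite{BDT,ZYG}.
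Kupper, Nendel, and Sgarabottolo \cite{KNS} extended this reduction to the weak transport costs
of \cite{GRST}. Their main result, \cite[Theorem 2.1]{KNS}, represents the risk measure $\rho$
associated with a Borel measurable cost $C$ as
\begin{equation}\label{eq.intro}
\rho(f)=\int_X f^C(x)\,\overline\mu(\dd x),\quad\text{where}\quad
f^C(x):=\sup_{\vartheta\in\cP(Y)}\bigg(\int_Y f\,\dd\vartheta-C(x,\vartheta)\bigg),
\end{equation}
for all losses $f$ in a natural domain $\cL$. It also asserts that $\cL$ and $\rho$ are convex.

The proof in \cite{KNS} delegates the main difficulty to the theory of analytic sets in
\cite[Chapter 7]{BS}. There, $f^C$ is shown to be upper semianalytic, and hence universally
measurable by Lusin's theorem. The Jankov--von Neumann theorem then leads to a universally
measurable $\varepsilon$-optimal kernel, which is finally replaced by a Borel version.
Alternatively, one can start from the measurable section theorem, for which streamlined proofs
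are given in \cite{Bass,Lowther,Theo}. These rest on a form of capacitability, i.e., on an
approximation of subsets of $X\times[0,\infty)$ by sets with compact sections. An exhaustion
argument and a Borel isomorphism are then used to arrive at kernels, cf.\
\cite[Section 2.2]{ET}.

Our purpose is to prove \eqref{eq.intro} without these tools. In a first step, we prove one lemma
on sections of Borel sets, see Lemma \ref{lem.section}. The simplification comes from making all
choices by means of \emph{Borel hulls} of projections instead of the projections themselves.
The resulting section is Borel by construction, so that no measurability theorem is needed
beforehand and no modification afterwards. In a second step, we use the lemma to improve a kernel
repeatedly, until its value increases to $f^C$ almost surely. This shows that $f^C$ is
measurable, and \eqref{eq.intro} follows by monotone convergence, see Theorem \ref{thm.main}. Apart from basic integration theory, we quote only the standard description of
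the Borel structure of $\cP(Y)$.

We obtain the representation for all $f\in\cL$, and also if its right-hand side is $+\infty$.
The convexity assertion, however, cannot be proved as stated, since it is false, see Example
\ref{ex.convex}. The only obstruction is that both losses may have integrals of the form
$\infty-\infty$ under measures of finite cost. We prove the assertion whenever at least one of
them does not.

The statement of Lemma \ref{lem.section} is classical, being the almost sure form of the
Jankov--von Neumann theorem, and the ingredients of our proof have classical origins as well. The
codes used below are a sequential version of Frol\'ik's complete sequences of countable covers
\cite{Frolik}, and take the place of Souslin schemes. The null set \eqref{eq.null} is the one from
the proof of the Szpilrajn-Marczewski theorem \cite[Theorem 29.13]{Kechris}, and choosing least
indices is the leftmost branch rule of Jankov and von Neumann, cf.\ \cite[Theorem 18.1]{Kechris}.
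The improvement of kernels is modeled on the construction of an essential supremum. Our
contribution is the short route obtained by combining these ideas, together with the correction
of the convexity assertion.

Section \ref{sec.section} contains the lemma, and Section \ref{sec.main} the setup and the
theorem. Section \ref{sec.examples}, which is not needed for the proof, collects the
counterexample and some comments.

\subsection*{Notation.}
We adopt the conventions of \cite{KNS}. A \emph{Borel space} is a topological space $\Omega$ that
is homeomorphic to a Borel subset of a complete separable metric space. We write $\cB(\Omega)$ for
its Borel sets, $\Bm(\Omega)$ for the Borel functions $\Omega\to[-\infty,\infty]$, and
$\cP(\Omega)$ for the Borel probability measures with the weak topology. For $\mu\in\cP(\Omega)$,
a \emph{$\mu$-null set} is a subset of a Borel set of measure zero, and $\overline\mu$ is the
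extension of $\mu$ to the universally measurable sets. Integrals are written as
$\mu f:=\mu f^+-\mu f^-$. We set $\infty-\infty:=-\infty$, $0\cdot(\pm\infty):=0$, and
$\inf\emptyset:=\infty$.

\section{Borel sections}\label{sec.section}

Throughout this section, $X$ and $Z$ are Borel spaces, and $\pr\colon X\times Z\to X$ is the
projection.

\begin{lemma}\label{lem.section}
Let $\mu\in\cP(X)$ and $B\in\cB(X\times Z)$. Then, there exist $A\in\cB(X)$ and a Borel map
$s\colon A\to Z$ such that $(x,s(x))\in B$ for all $x\in A$ and $\pr(B)\setminus A$ is a
$\mu$-null set.
\end{lemma}

\begin{proof}
We regard $X\times Z$ as a Borel subset of a complete metric space $(S,d)$ with a dense sequence
$(q_j)$. A \emph{code} for a set $D\subset S$ is a countable family of maps $S\to\N$ with the
following property: every sequence in $D$ along which each of these maps is eventually constant
converges to a point of $D$.

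The maps $u\mapsto\min\{j\colon d(u,q_j)<1/n\}$, $n\in\N$, form a code for every closed set, by
completeness. If $D_1,D_2,\ldots$ have codes, the union of these codes is a code for
$\bigcap_iD_i$. Adding one map that assigns to each $u\in\bigcup_iD_i$ an index $i$ with
$u\in D_i$, we get a code for $\bigcup_iD_i$. In particular, open sets have codes. The sets $D$ for
which both $D$ and $S\setminus D$ have codes thus form a $\sigma$-algebra containing the open
sets, so that $B$ has a code $a_1,a_2,\ldots$.

For a finite word $w=(w_1,\ldots,w_n)$ over $\N$, let
\[
B_w:=\{u\in B\colon a_1(u)=w_1,\ldots,a_n(u)=w_n\},\qquad B_\emptyset:=B,
\]
and fix a point $u_w\in B_w$ if there is one. Let $H_w\subset X$ be a Borel superset of $\pr(B_w)$
of minimal measure, e.g., the intersection of a minimizing sequence. Intersecting once more, we
may assume that $H_w$ lies in the closure of $\pr(B_w)$. Writing $wk$ for the word $w$ followed
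by $k\in\N$, we have $\pr(B_w)\subset\bigcup_kH_{wk}$. Hence, by minimality,
\begin{equation}\label{eq.null}
N:=\bigcup_w\Big(H_w\setminus\bigcup_{k\in\N}H_{wk}\Big)
\end{equation}
is a Borel set of measure zero. Let $A:=H_\emptyset\setminus N$, so that
$\pr(B)\setminus A\subset N$.

For $x\in A$, let $w^0(x):=\emptyset$ and $w^{n+1}(x):=w^n(x)k$, where $k$ is the least number
with $x\in H_{w^n(x)k}$. Such a number exists since $x\notin N$. As $x$ lies in the closure of
each $\pr(B_{w^n(x)})$, there are points $v_n\in B_{w^n(x)}$ with $\pr(v_n)\to x$. Every $a_i$ is
eventually constant along the sequence
\[
u_{w^1(x)},\ v_1,\ u_{w^2(x)},\ v_2,\ \ldots,
\]
which therefore converges to a point of $B$, necessarily of the form $(x,s(x))$. Since the sets
$H_w$ are Borel, so are the countably valued maps $x\mapsto u_{w^n(x)}$, and hence so is their
pointwise limit $x\mapsto(x,s(x))$.
\end{proof}

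\section{Representation of the risk measure}\label{sec.main}

From now on, let $X$ and $Y$ be Borel spaces. We use that $\cP(Y)$ is a Borel space whose Borel
$\sigma$-algebra is generated by the maps $\vartheta\mapsto\vartheta(E)$ with $E\in\cB(Y)$, cf.\
\cite[Proposition 7.25 and Corollary 7.25.1]{BS}. Thus, $\vartheta\mapsto\vartheta f$ is Borel for
all $f\in\Bm(Y)$, and the set $\Ker(X,Y)$ of Borel stochastic kernels is the set of all Borel maps
$X\to\cP(Y)$.

We fix $\mu\in\cP(X)$, a Borel function $C\colon X\times\cP(Y)\to[0,\infty]$, and a kernel
$\kappa_0\in\Ker(X,Y)$ such that $C(x,\kappa_0(x))=0$ for $\mu$-almost all $x\in X$. For
$\nu\in\cP(Y)$, let $\Ker(\mu,\nu)$ consist of the kernels $\kappa$ for which the measure
$\mu\kappa:=\int_X\kappa(x)\,\mu(\dd x)$ equals $\nu$. The risk measure of \cite{KNS} is
\begin{equation}\label{eq.rho}
\rho(f):=\sup_{\nu\in\cP(Y)}\bigg(\nu f-\inf_{\kappa\in\Ker(\mu,\nu)}
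\int_XC\big(x,\kappa(x)\big)\,\mu(\dd x)\bigg)\quad\text{for }f\in\Bm(Y).
\end{equation}
With the $C$-transform from \eqref{eq.intro}, whose measurability is part of the theorem below,
the domain considered in \cite{KNS} is
\[
\cL:=\big\{f\in\Bm(Y)\colon \mu\kappa_0f>-\infty\text{ and }\overline\mu f^C<\infty\big\}.
\]
We denote by $\cL_0$ the set of all $f\in\cL$ such that, for $\mu$-almost all $x\in X$,
\begin{equation}\label{eq.L0}
\vartheta f^+<\infty\quad\text{for all }\vartheta\in\cP(Y)\text{ with }C(x,\vartheta)<\infty.
\end{equation}
At a point with $f^C(x)<\infty$, this says precisely that none of these integrals $\vartheta f$ is
of the form $\infty-\infty$.

\begin{theorem}\label{thm.main}\
\begin{enumerate}[a)]
\item For all $f\in\Bm(Y)$, the function $f^C$ is universally measurable. If
$\mu\kappa_0f>-\infty$, then
\begin{equation}\label{eq.main}
\rho(f)=\sup_{\kappa\in\Ker(X,Y)}\int_X\kappa(x)f-C\big(x,\kappa(x)\big)\,\mu(\dd x)
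=\int_Xf^C(x)\,\overline\mu(\dd x)>-\infty.
\end{equation}
In particular, \eqref{eq.main} holds with a finite value for all $f\in\cL$.
\item Let $f\in\cL_0$, $g\in\cL$, and $\lambda\in[0,1]$. Then, $\lambda f+(1-\lambda)g\in\cL$ and
\begin{equation}\label{eq.convex}
\rho\big(\lambda f+(1-\lambda)g\big)\le\lambda\rho(f)+(1-\lambda)\rho(g).
\end{equation}
Moreover, $\cL_0$ is convex, so that $\rho\colon\cL_0\to\R$ is a convex risk measure.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Consider the Borel functions
\[
W(x,\vartheta):=\vartheta f^-+C(x,\vartheta)\quad\text{and}\quad
G(x,\vartheta):=\vartheta f-C(x,\vartheta)=\vartheta f^+-W(x,\vartheta),
\]
and write $W_\kappa(x):=W(x,\kappa(x))$ and $G_\kappa(x):=G(x,\kappa(x))$ for a kernel $\kappa$.
Let $(r_n)_{n\in\N}$ list every rational number infinitely often. Starting from $\kappa_0$, we
define kernels $\kappa_n$ recursively. Lemma \ref{lem.section}, applied to
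\[
B_n:=\big\{(x,\vartheta)\colon G_{\kappa_{n-1}}(x)<r_n<G(x,\vartheta)\text{ and }
W(x,\vartheta)\le n\big\},
\]
yields a set $A_n$ and a map $s_n$, and we put $\kappa_n:=s_n$ on $A_n$ and
$\kappa_n:=\kappa_{n-1}$ elsewhere. Then, $G_{\kappa_{n-1}}\le G_{\kappa_n}\le f^C$ and
$W_{\kappa_n}\le W_{\kappa_0}+n$. We claim that
\begin{equation}\label{eq.monotone}
G_{\kappa_n}\nearrow f^C\quad\text{outside the $\mu$-null set }
\bigcup_{n\in\N}\big(\pr(B_n)\setminus A_n\big).
\end{equation}
Indeed, if convergence fails at $x$, then $\sup_mG_{\kappa_m}(x)<r<G(x,\vartheta)$ for some
rational $r$ and some $\vartheta\in\cP(Y)$. In particular, $W(x,\vartheta)<\infty$, and we can
choose $n\ge W(x,\vartheta)$ with $r_n=r$. Then, $(x,\vartheta)\in B_n$, whereas $x\notin A_n$
because $G_{\kappa_n}>r$ on $A_n$. This proves \eqref{eq.monotone}. So far, $\mu$ could have been
any element of $\cP(X)$, so that $f^C$ is universally measurable.

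Now, let $\mu\kappa_0f>-\infty$, i.e., $\mu W_{\kappa_0}<\infty$. For every kernel $\kappa$,
Tonelli's theorem gives
\[
\mu\kappa f-\int_XC\big(x,\kappa(x)\big)\,\mu(\dd x)=\int_X\kappa(x)f^+\,\mu(\dd x)-\mu W_\kappa,
\]
which equals $\mu G_\kappa$ if $\mu W_\kappa<\infty$, and $-\infty$ otherwise. By \eqref{eq.rho},
the supremum of the left-hand side over all kernels is $\rho(f)$. Since
$\mu W_{\kappa_n}<\infty$ and $G_{\kappa_n}\ge-W_{\kappa_0}$, monotone convergence in
\eqref{eq.monotone} yields
\[
-\infty<\overline\mu f^C=\lim_{n\to\infty}\mu G_{\kappa_n}\le\rho(f)
\le\sup_{\kappa\in\Ker(X,Y)}\mu G_\kappa\le\overline\mu f^C.
\]

b) We may assume that $\lambda\in(0,1)$. The function $h:=\lambda f+(1-\lambda)g$ satisfies
$h^\pm\le\lambda f^\pm+(1-\lambda)g^\pm$, so that $\mu\kappa_0h>-\infty$. For $\mu$-almost all
$x\in X$, the values $f^C(x)$ and $g^C(x)$ are finite by a), and \eqref{eq.L0} holds. For such $x$
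and $C(x,\vartheta)<\infty$, we have
\begin{equation}\label{eq.linear}
\vartheta h=\lambda\vartheta f+(1-\lambda)\vartheta g.
\end{equation}
In fact, if $\vartheta g^+<\infty$, this is the additivity of the integral. Otherwise,
$g^C(x)<\infty$ forces $\vartheta g^-=\infty$, and both sides are $-\infty$ since
$(1-\lambda)g^-\le h^-+\lambda f^+$. It follows that $h^C\le\lambda f^C+(1-\lambda)g^C$ almost
surely. Integrating and using a), we obtain $h\in\cL$ and \eqref{eq.convex}. If also $g\in\cL_0$,
the bound on $h^+$ shows that $h\in\cL_0$.
\end{proof}

\section{Examples and remarks}\label{sec.examples}

In \cite[Theorem 2.1]{KNS}, convexity is asserted on all of $\cL$, and the proof uses
\eqref{eq.linear} for arbitrary $f,g\in\cL$. The following example shows that neither the
convexity of $\cL$ nor \eqref{eq.convex} holds in this generality, even if $C$ is convex and lower
semicontinuous.

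\begin{example}\label{ex.convex}
Let $X=\{0\}$, $Y=\R$, $\kappa_0(0)=\delta_0$, and $\gamma$ be the standard Cauchy distribution.
Let $C(0,\vartheta):=0$ if $\vartheta=\vartheta_t:=(1-t)\delta_0+t\gamma$ for some $t\in[0,1]$, and
$C(0,\vartheta):=\infty$ otherwise. Given a Borel function $h$ with $0\le h(y)\le|y|$, consider
\[
f(y):=h(y)+2y\quad\text{and}\quad g(y):=h(y)-2y\quad\text{for }y\in\R.
\]
Then, $\vartheta_0f=\vartheta_0g=0$ and $\vartheta_tf=\vartheta_tg=\infty-\infty=-\infty$ for
$t>0$. Hence, $f,g\in\cL$ and $\rho(f)=\rho(g)=0$. On the other hand, $\frac12f+\frac12g=h$ and
$\rho(h)=h^C(0)=\gamma h$. For $h(y)=|y|$, this value is infinite, so that $\cL$ is not convex.
For $h(y)=\min\{|y|,1\}$, it is finite and positive, so that \eqref{eq.convex} fails although
$f,g,h\in\cL$.
\end{example}

\begin{remark}
The set $\cL_0$ contains every $f\in\cL$ that is bounded from above, and thus all bounded Borel
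functions. For a classical transport cost $C(x,\vartheta)=\int_Yc(x,y)\,\vartheta(\dd y)$ with a
Borel function $c\ge0$, we even have $\cL_0=\cL$. Indeed, if $f^C(x)$ is finite, testing with
Dirac measures gives $f\le f^C(x)+c(x,\cdot\,)$, which implies \eqref{eq.L0}.
\end{remark}

\begin{remark}
The bound $W\le n$ in the definition of $B_n$ is there because a pointwise optimal kernel may be
useless in \eqref{eq.rho}. For instance, let $X=Y=\R$, $\mu=\gamma$, $\kappa_0\equiv\delta_0$,
$f(y)=|y|$, and $C(x,\vartheta)=\vartheta f$. The kernel $\kappa(x)=\delta_x$ attains $f^C(x)=0$
for all $x\in\R$, but $\mu\kappa f-\int_XC(x,\kappa(x))\,\mu(\dd x)=\infty-\infty=-\infty$. The
$\varepsilon$-optimal kernel in the proof in \cite{KNS} therefore needs an additional truncation.
We refer to \cite[Appendix A]{CR} for a truncated selection in a related problem.
\end{remark}

We conclude by observing that Lemma \ref{lem.section} is no stronger than necessary, since it can
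be recovered from the theorem. A similar equivalence for couplings is given in
\cite[Proposition 1]{ZYG}.

\begin{remark}
Given $B\in\cB(X\times Z)$, let $Y$ be $Z$ with an additional isolated point $*$, and recall that
$y\mapsto\delta_y$ is a homeomorphism onto a closed subset of $\cP(Y)$. Let $C(x,\vartheta):=0$ if
$\vartheta=\delta_*$ or $\vartheta=\delta_z$ with $(x,z)\in B$, and $C(x,\vartheta):=\infty$
otherwise. For $\kappa_0\equiv\delta_*$ and $f=\mathbf 1_Z$, we have $f^C=\mathbf 1_{\pr(B)}$. A
maximizing sequence of kernels in \eqref{eq.main} thus provides Borel sections of $B$ over Borel
sets $A_n\subset\pr(B)$ with $\mu(A_n)\to\overline\mu(\pr(B))$. Using, at each
$x\in\bigcup_nA_n$, the first of these sections that is defined at $x$, we obtain Lemma
\ref{lem.section}.
\end{remark}

\end{document}
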